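# Sequential Hypothesis Testing in Large Networks with Adaptively Captured Byzantine Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies sequential binary hypothesis testing with $m$ independent, identical sensors and a finite observation alphabet. An attacker watches all observations and captures up to $c$ sensors at times of its choice, but cannot retract messages already sent. We determine the limit of the optimal delay as $m\to\infty$ and the error probability $\alpha\to0$, with $|\log\alpha|/m$ convergent and $c/m$ tending to a point of $(0,1/2)$ outside a countable set. The limit is given by a one-sensor game whose dual yields an optimal test. We solve this game explicitly for weak sensors. Suppose that the divergence $D$ per sample satisfies $D\ll(c/m)^2\ll1$, that $1\ll|\log\alpha|\ll c^2/m$, and that a fourth moment is bounded. Then the optimal delay is asymptotic to $4\pi(c/m)^2/(\gamma^2D)$, where $\gamma\approx1.525$ is given by an explicit integral. This is about 1.72 times the optimal delay against targets fixed in advance. In the same regime, no feedback-free scheme with a bounded number of messages per sensor is order-1 optimal. A one-bit voting scheme that limits the range of each sensor's tally approaches the optimum as its vote budget grows.**

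***Index Terms*—Sequential analysis, Byzantine attack, adaptive adversary, blinding fraction, martingale inequalities, asymptotic optimality.**

## I. Introduction

**Background and Motivation:**

A sensor network can detect a signal that is too weak for any single sensor, but it must then rely on many devices that are easy to capture. Detection with such Byzantine sensors has been studied mainly in two limits.

In the first, the network is fixed and the error probability $\alpha$ tends to zero [1]–[3]. Li, Mo and Hao [1] showed that the optimal sequential delay is asymptotic to $|\log\alpha|/((m-2c)D_\theta)$, where $D_\theta$ is a Kullback–Leibler divergence. Their voting scheme VSPRT, which extends a rule of Mei [4], attains it with two votes per sensor. They also found that reading the honest sensors' data does not help the attacker. In the second limit, the network grows and a fixed fraction is compromised. Marano, Matta and Tong [5] found the fraction that blinds a fixed-sample detector. Their model is closely related to Huber's contamination model [6].

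These works fix the compromised set before the data arrive. An attacker who can eavesdrop would rather wait and capture the sensors with the best evidence. For fixed $m$ this makes no first-order difference, since the error bound of [1] is a union bound over all sets of honest voters. In a large network the choice of targets matters. Messages also acquire a second purpose, because a report sent before capture limits what the attacker can claim afterwards.

The usual robust testing models do not have this feature. Under strong contamination the attacker replaces whole samples or streams [7]–[9]. In [10], [11] it may alter the law of each new sample, and there is no persistent capture. Persistent adaptive capture is standard in collective coin flipping and Byzantine agreement [12]–[14], where the results concern orders of magnitude. To our knowledge, the optimal test against it was not known.

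**Our work and contribution:**

Unless stated otherwise, the observation alphabet is finite.

(1) We characterize the fraction of sensors that an adaptive attacker needs to blind the detector for $n$ steps (Theorem 1). This gives delay bounds for every network size (Theorem 2). It also gives the exact large-network delay at every error exponent, apart from boundary cases (Theorem 3). The formula of [1] reappears as the exponent tends to infinity.

(2) For weak sensors (Assumption 2), we find the optimal delay in closed form (Theorem 4). Adaptivity multiplies it by a universal constant, about 1.72.

(3) In the same regime, without feedback, no bounded number of messages per sensor is order-1 optimal, whatever their length and timing (Theorem 5). This covers VSPRT with any thresholds and quorum.

(4) We propose *range-limited voting*, which comes within any factor $1+\eta$ of the optimum in that regime using boundedly many one-bit votes. With signatures it runs on $(c+1)$-connected graphs without a fusion center (Corollary 1).

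The proofs borrow several ideas. Identity (12) is a form of the pairing behind martingale $H^1$–BMO duality [15]. The Gaussian functions in Appendix B are familiar from stochastic proofs of Gaussian isoperimetry [16] and from Bass martingales [17]. Our votes are produced by level-triggered sampling [18].

**Organization:**

Section II formulates the problem. Section III treats general sensors, Section IV weak sensors, and Section V networks without a fusion center. Section VI gives an example and Section VII concludes. The longer proofs are in the appendices.

**Notations:**

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\psi=2\Phi-1$. The running maximum of a process $A$ is $A^*_t=\max_{u\le t}A_u$. The *range* of a path or function is its maximum minus its minimum. We write $z^k=(z(1),\dots,z(k))$ and $L=|\log\alpha|$.

## II. Problem Formulation

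### A. Sequential Binary Hypothesis Testing

Under $H_\theta$, $\theta\in\{0,1\}$, the observations $z_i(k)$ of sensors $i=1,\dots,m$ at times $k\ge1$ are independent with law $\nu_\theta$. The laws $\nu_0\neq\nu_1$ have full support on a finite set $\mathcal Z$. Put $D_\theta=\mathrm{KL}(\nu_\theta\|\nu_{1-\theta})$. For a horizon $n$, let $P_\theta=\nu_\theta^n$ and $\Lambda_n=P_1/P_0$, and let $\mathrm{TV}_n$ be the total variation distance between $P_0$ and $P_1$.

A *reporting rule* assigns a message, or silence, to each local history $z^k$. It uses no feedback. *Full reporting* sends $z(k)$ at time $k$. A *$K$-message rule* sends at most $K$ messages, of any length, along every path.

A *scheme* consists of a rule for each sensor and a possibly randomized detector. The detector reads the messages, stops at a time $T\ge1$ and outputs a decision $d\in\{0,1\}$.

### B. Attack Model and Performance Evaluation

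**Assumption 1 (Adaptive attack)** The attacker knows $\theta$ and the scheme. At time $k$ it sees all observations up to time $k$ and may then capture further sensors, at most $c$ in total. It dictates the messages of a sensor captured at time $k$ from time $k$ onwards.

A *static* attacker, as in [1], chooses its sensors at time 0.

A scheme is *admissible* if $\mathbb P_\theta(T<\infty,\ d=1-\theta)\le\alpha$ for both $\theta$ and all attacks. Its delay $\mathcal T_\theta$ is the supremum of $\mathbb E_\theta T$ over attacks. Let $\mathcal T^*_\theta$ be the infimum of $\mathcal T_\theta$ over admissible schemes, and $\mathcal T_\theta^{\rm st}$ its counterpart for static attackers. A sequence of admissible schemes is *order-1 optimal* if $\mathcal T_\theta/\mathcal T^*_\theta\to1$ for both $\theta$.

**Remark 1** The attacker can always feed false observations to the captured sensors and let them follow the protocol. Hence lower bounds for full reporting hold for every scheme, even with feedback. Under full reporting, invalid messages are read as a fixed symbol.

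## III. Optimal Delay in Large Networks

### A. The Blinding Fraction

Fix a horizon $n$ and a rule $R$. For $h\in\mathcal Z^k$, let $C(h)$ be the set of paths in $\mathcal Z^n$ that produce the same messages as $h$ at times $1,\dots,k$. Under full reporting these are the continuations of $h$.

A *pure attack* on one sensor consists of a stopping time $\sigma\in\{1,\dots,n,\infty\}$ and an output path $y$. If $\sigma=\infty$, then $y=z^n$. Otherwise $y\in C(z^{\sigma-1})$ is a function of $z^\sigma$. The sensor sends the messages generated by $y$.

A *one-sensor attack under $H_\theta$* is a mixture of pure attacks applied to $z^n\sim P_\theta$. A *tilted attack under $H_\theta$* is a finite mixture of pairs, each consisting of a pure attack and a law $P'$ for $z^n$. Its *cost* is the average of $\mathrm{KL}(P'\|P_\theta)$. Tilting accounts for atypical honest data.

**Definition 1** The *blinding fraction* $\varepsilon_n(R)$ is the least $\varepsilon$ for which some one-sensor attacks under $H_0$ and $H_1$ have the same output law and capture probabilities at most $\varepsilon$. For full reporting we write $\varepsilon_n$. We define $\varepsilon_{\theta,n}(\lambda)$ like $\varepsilon_n$, except that the attack under $H_{1-\theta}$ may be tilted at cost at most $\lambda$.

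Thus $\varepsilon_{\theta,n}(0)=\varepsilon_n$. The dual objects are *scores* $f:\mathcal Z^n\to\mathbb R$. Put

$$\underline f(h)=\min_{C(h)}f,\qquad \overline f(h)=\max_{C(h)}f,\qquad \mu_\theta(h)=\mathbb E_\theta[f\mid h].$$

For $s>0$ put $\mu_0^s(h)=s^{-1}\log\mathbb E_0[e^{sf}\mid h]$, and let $\mu^0_0=\mu_0$.

**Definition 2** Under full reporting, $f$ is *$s$-safe* if there are $a,b\ge0$ with $a+b=1$ such that, for every history $h$ of length less than $n$ and every $z\in\mathcal Z$,

$$\mu_1(hz)-\underline f(h)\le a,\qquad \overline f(h)-\mu_0^s(hz)\le b. \tag{1}$$

In words, no capture can move the score far from its current honest forecast. Taking $h=\varnothing$ shows that a safe score with $\mu_1(\varnothing)\ge\mu_0^s(\varnothing)$ has range at most 1.

**Theorem 1** For every $n\ge1$ and $\lambda>0$,

$$\varepsilon_n=\sup\{\mathbb E_1f-\mathbb E_0f:\ f\text{ is }0\text{-safe}\},$$

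$$\varepsilon_{1,n}(\lambda)=\sup\{\mathbb E_1f-\mu_0^s(\varnothing)-\lambda/s:\ s>0,\ f\text{ is }s\text{-safe}\}.$$

Exchanging the hypotheses gives $\varepsilon_{0,n}(\lambda)$.

The proof is in Appendix A.

### B. Fundamental Limits and Achievability

The next lemma controls attacks that are coordinated across sensors.

**Lemma 1** Let $f$ have range at most $w$, and let $a,b,s\ge0$. Suppose that $F_i=f(z_i^n)$ if sensor $i$ is not captured by time $n$, and that

$$\mu_1(z_i^k)-a\le F_i\le\mu_0^s(z_i^k)+b$$

if it is captured at time $k\le n$. Then, for every attack and $u>0$,

$$\mathbb P_1\Big(\sum_iF_i\le m\mu_1(\varnothing)-ac-u\Big)\le e^{-2u^2/(mw^2)},$$

$$\mathbb P_0\Big(\sum_iF_i\ge m\mu_0^s(\varnothing)+bc+u\Big)\le\begin{cases}e^{-2u^2/(mw^2)},&s=0,\\ e^{-su},&s>0.\end{cases}$$

**Proof** Let $\sigma_i$ be the capture times. The event $\{\sigma_i\ge k\}$ is determined before the observations at time $k$, which are independent across sensors. So, for every real $r$, the product $\prod_i\mathbb E_\theta[e^{rf}\mid z_i^{k\wedge\sigma_i}]$ is a martingale in $k$ with mean $(\mathbb E_\theta e^{rf})^m$. Moreover,

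$$\sum_i\mu_1(z_i^{n\wedge\sigma_i})-ac\le\sum_iF_i\le\sum_i\mu_0^s(z_i^{n\wedge\sigma_i})+bc.$$

Markov's inequality with $r=s$ gives the bound $e^{-su}$. For the other two bounds, use $e^{r\mu_\theta(h)}\le\mathbb E_\theta[e^{rf}\mid h]$ and Hoeffding's bound $\mathbb E_\theta e^{rf}\le e^{r\mathbb E_\theta f+r^2w^2/8}$, and optimize $r$. □

By (1), the lemma applies when $f$ is safe and $F_i$ is the score of the path reported by sensor $i$.

**Theorem 2** The following hold for all $m,c,\alpha,n$.

(a) If $\varepsilon_n>c/m+\sqrt{2L/m}$, some admissible scheme always stops at time $n$.

(b) Let $0<\eta<1$. If every rule $R$ of an admissible scheme has $\varepsilon_n(R)\le(1-\eta)c/m$, then

$$\mathcal T_\theta\ge(n+1)\big(1-2\alpha-2e^{-\eta^2c/2}\big),\qquad\theta=0,1.$$

**Proof** (a) Take a 0-safe $f$ with $\mathbb E_1f-\mathbb E_0f\ge c/m+\sqrt{2L/m}$. Decide 1 if $\sum_iF_i>m\mathbb E_0f+bc+\sqrt{mL/2}$, and 0 otherwise. Lemma 1 bounds both errors by $e^{-L}$.

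(b) Run the attacks of Definition 1 independently on all sensors, declining captures beyond the budget. By Chernoff's bound, a capture is declined with probability at most $e^{-\eta^2c/2}$. The two laws of the messages up to time $n$ are therefore within $2e^{-\eta^2c/2}$ in total variation. Hence

$$\mathbb P_\theta(T\le n)\le\alpha+\mathbb P_{1-\theta}(T\le n,\ d=\theta)+2e^{-\eta^2c/2}\le2\alpha+2e^{-\eta^2c/2}.\qquad\square$$

**Theorem 3** Fix $\nu_0,\nu_1$. Let $m\to\infty$, $\alpha\to0$, $c/m\to\varepsilon\in(0,1/2)$ and $L/m\to\lambda\in[0,\infty)$. Suppose that $\varepsilon\ne\varepsilon_{\theta,n}(\lambda)$ for all $\theta,n$. Then

$$\mathcal T_\theta^*\to n_\theta\triangleq\min\{n\ge1:\varepsilon_{\theta,n}(\lambda)>\varepsilon\}<\infty,$$

and one sequence of schemes attains both limits. Moreover, $n_\theta\sim\lambda/((1-2\varepsilon)D_\theta)$ as $\lambda\to\infty$.

**Proof** By symmetry, we give each argument for $\theta=1$.

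*Size of $n_1$.* Let $0<D'<D_1$ and $s=2nD'$. The score $f=\frac12\mathbf 1\{\Lambda_n\ge e^{nD'}\}$ is safe with $a=b=\frac12$, and $\mathbb E_0e^{sf}\le2$. So

$$\varepsilon_{1,n}(\lambda)\ge\tfrac12P_1(\Lambda_n\ge e^{nD'})-\frac{\lambda+\log2}{2nD'}.$$

The law of large numbers now gives finiteness and the asymptotic upper bound.

For the lower bound, use the flip-attack of [1] with output law $\varepsilon P_0+(1-\varepsilon)P_1$. Under $H_1$, capture at time 1 with probability $\varepsilon$ and simulate $P_0$. Under $H_0$, capture and simulate $P_1$ with probability $\varepsilon$, tilt to $P_1$ with probability $1-2\varepsilon$, and otherwise do nothing. The cost is $(1-2\varepsilon)nD_1$, so $(1-2\varepsilon)n_1D_1>\lambda$.

For $\lambda=0$, the convergence of $\mathcal T_\theta^*$ follows from Theorem 2. Assume $\lambda>0$.

*Achievability.* Choose $\eta>0$ and an $s$-safe $f$ of horizon $n_1$ with $\mathbb E_1f-\mu_0^s(\varnothing)-\lambda/s>\varepsilon+3\eta$. Accept $H_1$ at time $n_1$ if $\sum_iF_i>m\mathbb E_1f-ac-m\eta$. For large $m$, Lemma 1 shows that this happens with probability at most $e^{-m(\lambda+s\eta)}$ under $H_0$. It fails with probability at most $e^{-2m\eta^2}$ under $H_1$.

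Run the symmetric test for $H_0$ at time $n_0$, and stop at the first acceptance. If neither test accepts, repeat with fresh observations, counting earlier captures as made at the first step of the new round. The expected number of rounds is $1+o(1)$, uniformly over attacks. So the delay is at most $n_1+o(1)$, and the error under $H_0$ is eventually at most $2e^{-m(\lambda+s\eta)}\le\alpha$.

*Converse.* We may assume $n=n_1-1\ge1$. Then $\varepsilon_{1,n}(\lambda)<\varepsilon$. Mix an optimal pair of attacks with a small amount of the pair that captures at time 1 and outputs a fixed path. This gives a common output law $Q$, capture probabilities below $\varepsilon$, and cost below some $\lambda'<\lambda$.

Under $H_0$, draw a mixture component independently for each sensor and apply its pure attack within the budget. Let $\widetilde{\mathbb P}$ be the law under which each sensor's data follow the law $P'$ of its component. With $\widetilde{\mathbb P}$-probability $1-o(1)$, the budget suffices and $d\widetilde{\mathbb P}/d\mathbb P_0\le e^{m\lambda'}$. Therefore

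$$\alpha\ge e^{-m\lambda'}\big(Q^m(T\le n,\ d=1)-o(1)\big),$$

which forces $Q^m(T\le n,\ d=1)\to0$. Under $H_1$, independent attacks produce reports within $o(1)$ of $Q^m$ in total variation. Hence $\mathbb P_1(T\le n)\to0$. □

## IV. Networks of Weak Sensors

### A. The Optimal Delay

From now on $c,\alpha,\mathcal Z,\nu_0,\nu_1$ may depend on $m$. Define

$$\chi^2=\sum_z\frac{(\nu_1(z)-\nu_0(z))^2}{\nu_0(z)},\qquad \xi(z)=\frac1\chi\Big(\frac{\nu_1(z)}{\nu_0(z)}-1\Big),\qquad D=\frac{\chi^2}2,\qquad\varepsilon=\frac cm.$$

**Assumption 2 (Weak sensors)** As $m\to\infty$, the moment $\mathbb E_0\xi^4$ stays bounded, and

$$\varepsilon\to0,\qquad D/\varepsilon^2\to0,\qquad\alpha\to0,\qquad L=o(c^2/m).$$

Taylor expansion gives $D_1\sim D$. In this regime the delay is determined by the attack rather than by the error constraint. Put

$$\kappa(u)=\frac{\varphi(u)}{\varphi(u)+u\psi(u)},\qquad\gamma=\exp\int_0^\infty u\kappa(u)\,du,\qquad G=\frac\gamma{\sqrt{2\pi}}. \tag{2}$$

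Numerical integration gives $\gamma\approx1.525$ and $4/\gamma^2\approx1.72$.

**Theorem 4** Under Assumption 2, for $\theta=0,1$,

$$\mathcal T^*_\theta\sim\frac4{\gamma^2}\cdot\frac{\pi\varepsilon^2}D,\qquad\text{whereas}\qquad\mathcal T_\theta^{\rm st}\sim\frac{\pi\varepsilon^2}D.$$

The static formula follows from the classical arguments of [5], [6] and is included for comparison. One vote per sensor attains it. Against an adaptive attacker, no fixed number of messages suffices.

**Theorem 5** Under Assumption 2, the following hold for $\theta=0,1$.

(a) For every $\eta>0$ there is $K$, depending only on $\eta$, such that range-limited voting with at most $K$ one-bit votes per sensor is admissible for large $m$ and has $\limsup\mathcal T_\theta/\mathcal T_\theta^*\le1+\eta$.

(b) For every $K$ there is $\eta_K>0$, depending only on $K$, such that all admissible schemes built from $K$-message rules have $\liminf\mathcal T_\theta/\mathcal T^*_\theta\ge1+\eta_K$.

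Both theorems rest on the following construction, proved in Appendix B.

**Lemma 2** Let $W$ be a Brownian motion on $[0,1]$. There are continuous square-integrable martingales $A,B,M$, adapted to $W$ and started at 0, with these properties.

(i) $A-B=W$ and $\mathbb EA_1^*=\mathbb EB_1^*=G/2$.

(ii) $dA=\beta\,dW$, where $\beta$ is continuous on $[0,1)$ with values in $(0,1)$.

(iii) Almost every path of $M$ has range at most 1, and $\mathbb E[M_1W_1]=G$.

The martingale $M$ gives the detector's score. Its bounded range ties the final value to every earlier value. The pair $(A,B)$ certifies that no score does better.

### B. Fundamental Limits

Let $n\to\infty$ with $\delta\triangleq\chi\sqrt n\to0$, and put $W^{(n)}=n^{-1/2}\sum_{k\le n}\xi(z(k))$. By orthogonality,

$$\mathbb E_0(\Lambda_n-1-\delta W^{(n)})^2=(1+\chi^2)^n-1-n\chi^2=O(\delta^4).$$

Together with the central limit theorem, this gives, for uniformly bounded scores,

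$$\mathbb E_1f-\mathbb E_0f=\delta\,\mathbb E_0[fW^{(n)}]+O(\delta^2),\qquad\mathrm{TV}_n\sim\delta/\sqrt{2\pi}. \tag{3}$$

**Proposition 1** Let $n\to\infty$ and $\delta\to0$ with $\mathbb E_0\xi^4$ bounded. Then $\limsup\varepsilon_n/\delta\le G/2$. For every $K$ there is $\Delta_K\in(0,G/2)$, depending only on $K$, such that every sequence of $K$-message rules satisfies $\limsup\varepsilon_n(R)/\delta\le G/2-\Delta_K$.

The proof is in Appendix C.

### C. Range-Limited Voting

The scheme has a horizon $n$, an integer resolution $J$ and a vote budget $K=J^4$. Each sensor computes a discrete version $\hat M_k$ of $M$, defined in Appendix D. Its *tally* $N_k$ is the sum of its votes up to time $k$.

**Algorithm 1 (Range-limited voting)**

1. At time $k\le n$, if $|J\hat M_k-N_{k-1}|\ge1$, the sensor casts the vote $\operatorname{sgn}(J\hat M_k-N_{k-1})$.
2. It stops voting once it has cast $K$ votes or the range of $\hat M$ has reached $1+1/J$.
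3. At time $n$, the detector sets $F_i$ to the tally of sensor $i$ if the path of that tally has range at most $J+3$. Otherwise it sets $F_i=0$.
4. It decides 1 if $\sum_iF_i>m(\mathbb E_0N_n+\mathbb E_1N_n)/2$, and 0 otherwise.

**Proposition 2** Fix $J$, and let $f=N_n$. In the limit of Proposition 1, the following eventually hold.

(i) Honest tallies have range at most $J+3$.

(ii) $|\mu_\theta(z^k)-N_{k-1}|\le3$ for both $\theta$, all $k\le n$ and all paths.

(iii) $\mathbb E_1f-\mathbb E_0f\ge\delta(JG-12)$.

The proof is in Appendix D.

**Proof (Proof of Theorems 4 and 5)** Suppose that sensor $i$ is captured at time $k$. Then $F_i$ is within $J+3$ of its honest tally $N_{k-1}$. This remains true when $F_i$ is reset to 0, because the honest tally starts at 0. So Lemma 1 applies with $s=0$, $a=b=J+6$ and $w=2(J+3)$. The scheme is admissible if

$$m\delta(JG-12)\ge2(J+6)c+2(J+3)\sqrt{2mL}.$$

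Since $\sqrt{mL}=o(c)$, it suffices to take $\delta=(1+O(1/J))\,2\varepsilon/G$. The delay is then

$$n=\frac{\delta^2}{\chi^2}=(1+O(1/J))\frac{4\pi\varepsilon^2}{\gamma^2D}.$$

Assumption 2 ensures that $n\to\infty$, $\delta\to0$ and $c\to\infty$.

Conversely, fix a small $\eta$ and choose $n$ with $\delta\sim(1-2\eta)2\varepsilon/G$. Proposition 1 gives $\varepsilon_n\le(1-\eta)\varepsilon$ eventually. Theorem 2(b) and Remark 1 give $\mathcal T_\theta^*\ge(1-o(1))n$. This proves the adaptive formula and Theorem 5(a). The same argument with $G-2\Delta_K$ in place of $G$ proves Theorem 5(b).

Against a static attacker, let each sensor send $\mathbf 1\{\Lambda_n>1\}$. By Hoeffding's inequality, a threshold on the sum is admissible once $(m-c)\mathrm{TV}_n\ge c+\sqrt{2mL}$. Conversely, the law $\max(P_0,P_1)/(1+\mathrm{TV}_n)$ can be produced under either hypothesis by capturing at time 0 with probability $\mathrm{TV}_n/(1+\mathrm{TV}_n)$. The proof of Theorem 2(b) applies to these attacks. So the critical horizon satisfies $\mathrm{TV}_n\sim\varepsilon$, and (3) gives $n\sim\pi\varepsilon^2/D$. □

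**Remark 2** Suppose that all messages are sent at one prescribed time. An adaptive attacker can wait until then and move both laws to $(P_0+P_1)/2$ with capture probability $\mathrm{TV}_n/2$. The safe score $\frac12\mathbf 1\{\Lambda_n>1\}$ matches this, so the best delay is asymptotic to $4\pi\varepsilon^2/D$. Reporting early therefore shortens the delay by the factor $\gamma^2\approx2.33$, although the detector uses the reports only at the end.

**Remark 3** Theorems 4 and 5(a) extend to general alphabets, including Gaussian mean shifts. Their achievability proofs do not use finiteness. For the converse, partition the values of the likelihood ratio finely enough that $\chi$ changes by a factor $1+o(1)$. Require also that each $\nu_\theta$ is within $1/(nm^2)$ in total variation of a law whose distribution inside each cell does not depend on $\theta$. Then apply the finite attack to the cells. Jensen's inequality preserves the moment bound, and all probabilities in the proof of Theorem 2(b) change by $o(1)$.

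## V. Fully Distributed Voting Scheme

As in [1, Section V-C], let the sensors form a $(c+1)$-vertex-connected digraph with edge set $\mathcal E$. Messages travel one edge per step. Signatures are ideal, and the attacker can sign only for captured sensors. Let $d_c$ be the largest diameter of the graph after at most $c$ vertices are removed.

**Corollary 1** Under Assumption 2, let $n$ and $K$ be the horizon and vote budget in Theorem 5(a). For large $m$, there is a protocol in which all uncaptured sensors decide at time $n+d_c$ and are simultaneously correct with probability at least $1-\alpha$. Uncaptured sensors send at most $2Km|\mathcal E|$ messages.

**Proof** Each vote is signed together with its serial number in $\{1,\dots,K\}$. Every sensor forwards each distinct valid vote once, which gives the message bound.

At time $n+d_c$, each sensor performs steps 3 and 4 of Algorithm 1. It also sets $F_i=0$ if the votes it holds from $i$ conflict or have gaps. Every vote cast before capture reaches all uncaptured sensors through uncaptured relays. Hence $F_i$ is either 0 or the endpoint of a tally of range at most $J+3$ that extends the honest one.

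The estimates used for Theorem 5(a) therefore apply, with captures after time $n$ counted at time $n$. The exceptional event in the proof of Lemma 1 depends only on the true data and the capture times, so it is the same for all deciding sensors. □

## VI. Numerical Example

Let $\mathcal Z=\{+,-\}$ and $\nu_1(+)=\nu_0(-)=p>1/2$, and take $n=2$. The score

$$f(++)=-f(--)=\frac{2-p}4,\qquad f(-+)=-f(+-)=\frac p4$$

satisfies (1) with $s=0$ and $a=b=1/2$. It has $\mathbb E_1f-\mathbb E_0f=(2p-1)(2-p)/2$.

For a matching attack under $H_1$, capture at the first $+$ with probability $1-1/(2p)$ and output $--$. Use the mirror image under $H_0$. Both output laws give mass $p/2$ to each constant path and $(1-p)/2$ to each other path. The capture probability is $(2p-1)(2-p)/2$, so this number equals $\varepsilon_2$.

For $p=0.6$ the blinding fractions are as follows.

| Setting | $n=1$ | $n=2$ |
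|---|---|---|
| Static attacker | 1/6 | 1/6 |
| Adaptive attacker, full reporting | 0.10 | 0.14 |
| Adaptive attacker, one final report | 0.10 | 0.10 |

The second sample raises the blinding fraction only when the attacker is adaptive and the first sample has already been reported. The optimal score above also separates $+-$ from $-+$, although their likelihood ratios are equal.

## VII. Conclusion and Future Work

Against adaptive capture, the optimal delay of a large network is governed by a one-sensor game, and a sum of safe scores attains it. For weak sensors the game has an explicit solution. In that regime a bounded number of feedback-free messages can approach the optimum but cannot attain it.

Three questions remain open. We have not determined how fast the best gap $\eta_K$ decays with $K$. Theorem 5(b) does not cover feedback or infinite alphabets. We also have no closed form when $L$ is comparable to $c^2/m$.

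## Appendix A: Proof of Theorem 1

Write $Q_\theta$ and $e_\theta$ for the output law and capture probability of an attack under $H_\theta$. In the untilted case, take $s=0$ and omit all terms involving the cost or $\lambda$.

*Weak duality.* Let $f$ be safe. By (1) and optional stopping, $\mathbb E_{Q_1}f+ae_1\ge\mu_1(\varnothing)$. Similarly,

$$\mathbb E_{Q_0}f-be_0-\mathrm{cost}/s\le\mu_0^s(\varnothing).$$

In the tilted case this uses $\mathbb E_{P'}g\le s^{-1}\log\mathbb E_0e^{sg}+s^{-1}\mathrm{KL}(P'\|P_0)$ with $g=\mu_0^s(z^{\sigma\wedge n})$. When $Q_0=Q_1$, subtraction shows that each supremum in Theorem 1 is at most the corresponding blinding fraction. Constant scores show that the suprema are nonnegative.

*Separation.* This step is valid for any reporting rule. Let $\varepsilon\ge0$ be smaller than the blinding fraction. The attainable vectors $(Q_1-Q_0,e_1,e_0,\mathrm{cost})$ form a compact convex set, which misses $\{0\}\times(-\infty,\varepsilon]^2\times(-\infty,\lambda]$.

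Strict separation gives a score $f$ and nonnegative multipliers for the remaining coordinates. Increase the multipliers slightly to make them positive, and normalize. We obtain $a+b=1$ and

$$\min\big[\mathbb E_{Q_1}f+ae_1\big]-\max\big[\mathbb E_{Q_0}f-be_0-\mathrm{cost}/s\big]>\varepsilon+\lambda/s. \tag{4}$$

Capturing at time 1 on both sides shows that $f$ has range at most 1.

*Making the score safe.* Assume full reporting. Put $V_0=V_1=f$ on $\mathcal Z^n$. Recursively, let

- $V_1(h)$ be the $\nu_1$-mean over $z$ of $\min\{V_1(hz),\underline f(h)+a\}$;
- $V_0(h)$ be the exponential $\nu_0$-mean $s^{-1}\log\mathbb E_0e^{s(\cdot)}$ of $\max\{V_0(hz),\overline f(h)-b\}$, or the ordinary mean if $s=0$.

Attacks attain $V_1(\varnothing)$ and $V_0(\varnothing)$ in the two brackets of (4). They capture when the second entry is the extreme one, and output an extreme continuation. Under $H_0$, each step up to capture is tilted proportionally to the exponential being averaged. Hence $V_1(\varnothing)-V_0(\varnothing)>\varepsilon+\lambda/s$.

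We claim that for every $h$ there is a score $g$ on the continuations of $h$ such that

- its values lie in $[\underline f(h),\overline f(h)]$;
- it satisfies (1), with $g$ in place of $f$, at $h$ and all extensions of $h$;
- its means at $h$ satisfy $\mu_1[g]\ge V_1(h)$ and $\mu_0^s[g]\le V_0(h)$.

The claim at $h=\varnothing$ proves the theorem. It is trivial at length $n$. For the inductive step, take the score $g$ of a child $hz$ and put

$$x_1=\min\{\mu_1[g],\underline f(h)+a\},\qquad x_0=\max\{\mu_0^s[g],\overline f(h)-b\}.$$

Suppose first that $x_0\le x_1$. By continuity there is $r\in[0,1]$ with $\mu_1[rg]-\mu_0^s[rg]=x_1-x_0$. Add a constant to $rg$ to obtain $g'$ with means $x_1$ and $x_0$. Passing from $g$ to $g'$ shrinks the distance from each value to every subtree maximum and minimum. Both means are monotone and commute with adding constants, so (1) is preserved. For the same reason,

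$$\max g'-x_1\le\max g-\mu_1[g],\qquad x_0-\min g'\le\mu_0^s[g]-\min g.$$

Thus $\min g\le g'\le\max g$.

If instead $x_1<x_0$, let $g'$ be the constant $\max\{x_1,\overline f(h)-b\}$. Recall that $\overline f(h)-b\le\underline f(h)+a$.

In both cases $g'$ takes values in $[\underline f(h),\overline f(h)]$, and

$$x_1\le\mu_1[g']\le\underline f(h)+a,\qquad\overline f(h)-b\le\mu_0^s[g']\le x_0.$$

Joining the scores $g'$ of all children proves the claim at $h$. □

## Appendix B: Proof of Lemma 2

We use Skorokhod's lemma [20] in this form. If $l\ge w$ are continuous functions started at 0, and $l$ is nondecreasing and grows only when $l=w$, then $l=w^*$.

*The pair $(A,B)$.* Let $\Psi(u)=2\varphi(u)+u\psi(u)$, the mean absolute value of an $N(u,1)$ variable. Then $\Psi'=\psi$. On $[0,\infty)$, the ratio $u/\Psi(u)$ increases from 0 to 1 with derivative $2\varphi/\Psi^2$. For $t<1$ put $\bar t=1-t$ and

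$$x=A^*-A,\quad y=B^*-B,\quad Y=y-x,\quad Z=\frac Y{\sqrt{\bar t}},\quad\Gamma=\sqrt{\bar t}\,\Psi(Z),\quad\rho=\frac{x+y}\Gamma.$$

Define $A$ and $B$ by

$$dA=\beta\,dW,\qquad dB=(\beta-1)\,dW,\qquad\beta=\tfrac12\big(1-\min(\rho,1)\psi(Z)\big). \tag{5}$$

On compact subintervals of $[0,1)$, the coefficient is a bounded Lipschitz functional of the path $(A,B)$. So (5) has a unique strong solution, and it extends continuously to $t=1$. Property (ii) and $A-B=W$ are immediate. Replacing $W$ by $-W$ exchanges $A$ and $B$, so $\mathbb EA_1^*=\mathbb EB_1^*$.

We have $dY=dW+dB^*-dA^*$. Since $\Gamma$ is a space-time harmonic function of $Y$, we have $d\Gamma=\psi(Z)\,dY$. While $\rho<1$,

$$d(x+y)=dA^*+dB^*+\rho\psi(Z)\,dW.$$

In Itô's formula for $\rho$, the Brownian and second-order terms cancel, leaving

$$\Gamma\,d\rho=(1+\rho\psi(Z))\,dA^*+(1-\rho\psi(Z))\,dB^*. \tag{6}$$

Now $\rho\ge|Z|/\Psi(Z)$, with equality exactly when $xy=0$. By (6), $\rho$ is nondecreasing and grows only at such times. Skorokhod's lemma gives $\rho=\zeta/\Psi(\zeta)$, where $\zeta=|Z|^*$. In particular, $\rho<1$ on all of $[0,1)$. Moreover, $x=0$ exactly when $Z=\zeta$, and $y=0$ exactly when $Z=-\zeta$.

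Substituting in (6) gives $dA^*+dB^*=\sqrt{\bar t}\,\kappa(\zeta)\,d\zeta$, and therefore

$$dY=dW-\operatorname{sgn}(Z)\sqrt{\bar t}\,\kappa(\zeta)\,d\zeta. \tag{7}$$

*The martingale $M$.* Let $g(u)=\exp\int_u^\infty v\kappa(v)\,dv$ and $r(u)=g(u)\psi(u)$. The identity $\kappa(\varphi+u\psi)=\varphi$ gives

$$r'=g(2\varphi-u\kappa\psi)=g\kappa(2\varphi+u\psi)>0.$$

So $r$ increases from 0 to 1. Define

$$dM=\frac{g(\zeta)\varphi(Z)}{\sqrt{\bar t}}\,dW,\qquad p=\frac{r(\zeta)-g(\zeta)\psi(Z)}2,\qquad q=\frac{r(\zeta)+g(\zeta)\psi(Z)}2.$$

The function $\psi(Y/\sqrt{\bar t})$ is space-time harmonic. So (7) yields $d[g(\zeta)\psi(Z)]=2\,dM-\operatorname{sgn}(Z)\,dr(\zeta)$, that is,

$$dp=-dM+\mathbf 1\{Z>0\}\,dr(\zeta),\qquad dq=dM+\mathbf 1\{Z<0\}\,dr(\zeta). \tag{8}$$

Both $p$ and $q$ are nonnegative. They vanish exactly when $Z=\zeta$ and $Z=-\zeta$, respectively. By Skorokhod's lemma, $p=M^*-M$ and $q=M+(-M)^*$. The range of $M$ up to time $t$ is thus $p+q=r(\zeta)\le1$. So $M$ is a bounded martingale and extends continuously to $t=1$.

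*The value.* Let $U=\sqrt{\bar t}\,g(\zeta)\varphi(Z)$. By (7) and $g'=-u\kappa g$, the $d\zeta$ terms in $dU$ cancel:

$$dU=-\frac{g(\zeta)\varphi(Z)}{\sqrt{\bar t}}\,dt-g(\zeta)Z\varphi(Z)\,dW.$$

The process $U$ is bounded and tends to 0 as $t\to1$. Hence

$$\mathbb E[M_1W_1]=U_0=\gamma\varphi(0)=G. \tag{9}$$

Finally, $p$ and $x$ have the same zeros, as do $q$ and $y$. Integration by parts gives $\mathbb E[p_1x_1]=\mathbb E[M_1A_1]$ and $\mathbb E[q_1y_1]=-\mathbb E[M_1B_1]$.

Since $|Y|\le x+y\le\Gamma$ and $\Gamma_t\to|Y_1|$, we have $x_1+y_1=|Y_1|$. If $Y_1>0$, then $x_1=0$ and $Z_t\to\infty$, so $q_1=1$. The case $Y_1<0$ is symmetric. In all cases $p_1x_1+q_1y_1=x_1+y_1$. Therefore

$$\mathbb E[A_1^*+B_1^*]=\mathbb E[x_1+y_1]=\mathbb E[M_1W_1]=G.\qquad\square$$

## Appendix C: Proof of Proposition 1

*Step 1: A nearly safe score.* Let $R$ be any rule with $\varepsilon_n(R)>0$. Apply the untilted form of (4) with $\varepsilon=(\varepsilon_n(R)-\delta^2)^+$, and shift $f$ to take values in $[0,1]$. Using the attacks that never capture, and then (3), gives

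$$\varepsilon_n(R)/\delta\le\mathbb E_0[fW^{(n)}]+o(1). \tag{10}$$

For $v>0$, consider the attack under $H_1$ that captures the first time $\mu_1(z^k)-\underline f(z^{k-1})-a>v$ and outputs a minimizer. It lowers the first bracket of (4) by at least $ve_1$. Hence $ve_1\le\mathbb E_1f-\mathbb E_0f\le\mathrm{TV}_n\to0$. Also $|\mu_1-\mu_0|\le\mathrm{TV}_n$ at every history. It follows that

$$\Theta\triangleq\max_{k\le n}\big(\mu_0(z^k)-\underline f(z^{k-1})-a\big)^+\to0\quad\text{in }L^2(P_0). \tag{11}$$

The second bracket of (4) gives the same conclusion for $1-f$, with $b$ in place of $a$.

*Step 2: Embedding.* Dubins' construction [19] embeds a nondegenerate, centered, finitely supported law in Brownian motion by finitely many exits from bounded intervals. The stopping time is positive. Its mean is the variance of the law, and its second moment is at most four times the fourth moment.

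Repeating it gives stopping times $0=\tau_0<\dots<\tau_n$ with

$$W_{\tau_k}-W_{\tau_{k-1}}=\xi(z(k))/\sqrt n,\qquad z^n\sim P_0.$$

If several symbols share a value of $\xi$, choose among them with independent randomness revealed at $\tau_k$. Let $(\mathcal F_t)$ be the resulting filtration. By Doob's inequality, $\max_k|\tau_k-k/n|\to0$ in $L^2$. In particular, $W^{(n)}-W_1\to0$ in $L^2$.

Take $A,B$ from Lemma 2, held constant after time 1, and let $x=A^*-A$. With $\tau_{n+1}=\infty$, put

$$X_t=\mathbb E[f\mid\mathcal F_t],\qquad\ell_t=\underline f(z^k)\ \text{ for }\tau_k\le t<\tau_{k+1},\qquad\Pi_t=a+\ell_t-X_t.$$

The process $\ell$ is nondecreasing and $\ell\le X$. So $\Pi$ is a submartingale with $\Pi\le1$. Since $X_{\tau_k}=\mu_0(z^k)$, we have $\Pi_t\ge-\mathbb E[\Theta\mid\mathcal F_t]$. By (11) and Doob's inequality, $\sup_t\Pi_t^-\to0$ in $L^2$.

*Step 3: The general bound.* Integration by parts for $(X-\ell)x$ gives

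$$\mathbb E[fA_1]=\mathbb E\int_0^1(X-\ell)\,dA^*-\mathbb E\int_0^1x\,d\ell-\mathbb E[(X_1-\ell_1)x_1]. \tag{12}$$

Define the deficit

$$\Delta=\mathbb E\int_0^1\Pi^+\,dA^*+\mathbb E\int_0^1x\,d\ell\ \ge0.$$

Then $\mathbb E[fA_1]\le aG/2-\Delta+o(1)$. The same argument for $1-f$ and $B$ gives $-\mathbb E[fB_1]\le bG/2+o(1)$. Adding,

$$\mathbb E[fW_1]\le G/2-\Delta+o(1). \tag{13}$$

With (10), this proves the first assertion.

Now let $R$ be a $K$-message rule. We show that a small deficit forces $\ell$, and then $X$, to be almost constant until time $3/4$.

*Step 4: Two local estimates.* There is a function $\omega(u)$, independent of $n$ and tending to 0 as $u\to0$, such that for all stopping times $S\le0.8$ and all $u\le0.1$,

$$\mathbb P(x_{S+u}\le u)\le\omega(u),\qquad\mathbb P\Big(\max_{v\le u}A_{S+v}-A_S\le2u\Big)\le\omega(u). \tag{14}$$

To see this, compare $A_{S+v}-A_S$ with $\beta_S(W_{S+v}-W_S)$ for $v\le u$. The process $\beta$ is bounded and uniformly continuous on $[0,0.9]$, and its law does not depend on $n$. By Doob's inequality, the maximal difference is $o(\sqrt u)$ in $L^2$, uniformly in $S$. Moreover, $\min_{[0,0.9]}\beta>0$ almost surely. The maximum and the final drawdown of Brownian motion over time $u$ both have the law of $\sqrt u\,|W_1|$. Since $u=o(\sqrt u)$, (14) follows.

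Next, for the same $S$ and $u$,

$$\mathbb E[\Pi_S^+;\ x_S\le u]\le\Delta/u+\omega(u). \tag{15}$$

Indeed, let $S_v=\inf\{t:A_t^*>A_S^*+v\}\wedge1$. Since $\Pi^+$ is a submartingale, the left side is at most $\mathbb E[\Pi_{S_v}^+;\ x_S\le u]$. Average over $v\in[0,u]$. By (14), outside an event of probability $\omega(u)$, the condition $x_S\le u$ implies $A_1^*>A_S^*+u$. In that case $\int_0^u\Pi^+_{S_v}\,dv\le\int_0^1\Pi^+\,dA^*$. This proves (15).

*Step 5: The growth of $\ell$.* Fix a small $u$, and put $n'=\lfloor3n/4\rfloor$ and $w=\lceil nu\rceil$. With probability $1-o(1)$ we have $\tau_{n'}<0.8$, so stopping times below may be truncated at $0.8$ at a cost of $o(1)$.

Let $k_0=0$, and let $k_1<k_2<\cdots$ be the message times. Call the intervals $[k_j,k_j+w)$ *windows*. There are at most $K+1$ of them. Split the increments $\underline f(z^k)-\underline f(z^{k-1})$, $k\le n'$, into three classes.

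(i) *Increments with $x_{\tau_k}>u/2$.* Their expected sum is at most $2\Delta/u+o(1)$.

(ii) *Other increments outside the windows.* While the sensor stays silent after $k_j$, the value $\underline f(z^k)$ follows a nondecreasing curve $l_j(k)\in[0,1]$ that is known at time $k_j$. Extend this curve as a constant once silence becomes impossible.

For $v\in(0,1]$, let $k_{j,v}$ be the index $k\ge k_j+w$ with $l_j(k-1)<v\le l_j(k)$, or $\infty$ if there is none. The expected sum for this class is at most

$$\sum_{j=0}^K\int_0^1\mathbb P\big(k_{j,v}\le n',\ x_{\tau_{k_{j,v}}}\le u/2\big)\,dv.$$

The index $k_{j,v}-w$ is at least $k_j$ and is known at $k_j$, so it is a stopping time. Apply (14) at $S=\tau_{k_{j,v}-w}$. Since $\max_k|\tau_k-k/n|\to0$ and $x$ is continuous, each probability is at most $\omega(u)+o(1)$, uniformly in $j$ and $v$. This class contributes at most $(K+1)\omega(u)+o(1)$.

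(iii) *Other increments inside a window.* Let $E$ be the event that a given window contains an index in $[1,n']$ with $x_{\tau_k}\le u/2$. On $E$, let $k$ be the first such index, and let $k'$ be the last index of the window not exceeding $n'$. Put $S=\tau_k$ and $S'=\tau_{k'}$. By (11),

$$\underline f(z^{k'})-\underline f(z^{k-1})\le\Pi_{S'}+(X_{S'}-X_S)+\Theta.$$

The middle term has mean zero on $E$, by optional stopping.

Outside an event of probability $o(1)$, we have $S'-S\le2u$, and then

$$x_{S'}\le u/2+2\max_{v\le2u}|A_{S+v}-A_S|.$$

By Kolmogorov's inequality, this exceeds $u^{1/4}$ with probability at most $32\sqrt u$. Apply (15) at $S'$, with $u^{1/4}$ in place of $u$. Each window contributes at most $\Delta/u^{1/4}+\omega(u^{1/4})+32\sqrt u+o(1)$.

*Step 6: Conclusion.* By (15) at $S=0$, we have $\Pi_0^+\le\Delta/u+\omega(u)$. Also

$$X_{\tau_{n'}}-X_0\le\ell_{\tau_{n'}}-\ell_0+\Pi_0+\Theta.$$

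Hence $\mathbb E(X_{\tau_{n'}}-X_0)^+\le\Xi+o(1)$, where

$$\Xi=(K+4)\big(\omega(u)+\omega(u^{1/4})+32\sqrt u+\Delta/u\big).$$

The increment $X_{\tau_{n'}}-X_0$ is centered and bounded by 1, so its second moment is at most $2\Xi+o(1)$. Thus $\mathbb E[fW_{3/4}]\le\sqrt{2\Xi}+o(1)$. Since $0\le f\le1$, we also have $\mathbb E[f(W_1-W_{3/4})]\le\varphi(0)/2$. Therefore

$$\mathbb E[fW_1]\le\sqrt{2\Xi}+\varphi(0)/2+o(1). \tag{16}$$

We have $\varphi(0)<G$ because $\gamma>1$. Choose $u$, and then $\Delta_K>0$, so that $\Delta\le\Delta_K$ implies $\sqrt{2\Xi}+\varphi(0)/2\le G/2-\Delta_K$. These choices depend only on $K$. Use (16) when $\Delta\le\Delta_K$ and (13) otherwise. With (10), this proves the second assertion. □

## Appendix D: Proof of Proposition 2

*The statistic $\hat M$.* Write $M=\int H\,dW$. By density of simple integrands, there is a grid $0=t_0<t_1<\dots<t_l=1$ and a process $H'$ with $\mathbb E\int(H-H')^2dt\le J^{-4}$. On $(t_j,t_{j+1}]$ it equals $h_j(W_{t_1},\dots,W_{t_j})$, with $h_j$ bounded and continuous. Let $M'=\int H'\,dW$. Lemma 2 and Kolmogorov's inequality give

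$$\mathbb E\int H'\,dt\ge G-J^{-2},\qquad\mathbb E\int H'^2\,dt\le4,\qquad\mathbb P(\text{range of }M'\ge1+1/J)\le4/J^2.$$

Let $\hat\xi$ be $\xi\mathbf 1\{|\xi|\le n^{1/4}\}$ minus its $\nu_0$-mean. Then $\mathbb E_0\hat\xi^2\to1$ and $\mathbb E_0\xi\hat\xi\to1$. Put $\hat W_k=n^{-1/2}\sum_{i\le k}\hat\xi(z(i))$. For $\lfloor nt_j\rfloor<k\le\lfloor nt_{j+1}\rfloor$, set

$$\hat H_k=h_j(\hat W_{\lfloor nt_1\rfloor},\dots,\hat W_{\lfloor nt_j\rfloor}),\qquad\hat M_k=\hat M_{k-1}+\hat H_k(\hat W_k-\hat W_{k-1}),$$

with $\hat M_0=0$. This is a $P_0$-martingale with uniformly vanishing steps. By Donsker's theorem for triangular arrays, the rescaled pair $(\hat W,\hat M)$ converges in law to $(W,M')$. Take $n$ so large that all steps of $J\hat M$ are smaller than $1/2$.

*Parts (i) and (ii).* Let $\sigma\le n$ be the time at which the sensor stops voting. By induction, $|J\hat M_k-N_k|<1$ for $k\le\sigma$, and this distance is below $1/2$ just after a vote. The range of $J\hat M$ up to $\sigma$ is below $J+3/2$. Since the tally is an integer, (i) follows.

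By optional stopping, $|\mu_0(z^k)-J\hat M_{k\wedge\sigma}|<1$. Also $|J\hat M_{k\wedge\sigma}-N_{k-1}|<3/2$, and $|\mu_1-\mu_0|\le2(J+3)\mathrm{TV}_n\to0$. This proves (ii).

*Part (iii).* Between consecutive votes, $J\hat M$ moves by at least $1/2$. By orthogonality of martingale increments, the expected number of votes is at most $4J^2\mathbb E_0\hat M_n^2\le16J^2+o(1)$. With $K=J^4$, the two stopping conditions together give $P_0(\sigma<n)\le20/J^2+o(1)$.

The Cauchy–Schwarz inequality now yields

$$\mathbb E_0[\hat M_\sigma W^{(n)}]=\mathbb E_0[\xi\hat\xi]\;\mathbb E_0\Big[\frac1n\sum_{k\le\sigma}\hat H_k\Big]\ge G-\frac1{J^2}-\frac{2\sqrt{20}}J-o(1)\ge G-\frac{10}J-o(1).$$

Since $|f-J\hat M_\sigma|<1$, we get $\mathbb E_0[fW^{(n)}]\ge JG-11-o(1)$. Then (3) gives (iii). □
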